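# Higher-order dual-reporter invariants detect and quantify causal interactions between genes

Claude

*Autonomous unpublished manuscript*

## Abstract

A gene X and a co-regulated reporter Y have equal normalized covariances with any component that neither affects. This invariant, due to Joly-Smith et al., can reveal causal interactions in population snapshots, but it can also miss strong ones. We show that it is the first of an infinite family that spans all polynomial invariants of this type. The setting is unchanged: X and Y are made one molecule at a time at proportional rates, share a first-order degradation rate, and belong to an otherwise arbitrary stationary network.

If the reporter is passive and production is bounded, the violations are the derivatives of the response to an exponential ramp in the rates of X. A reweighted snapshot therefore gives the exact outcome of a finite perturbation. We also prove two converses for passive reporters. In stable networks with saturating regulation and production of X bounded above and below, some invariant fails whenever overexpressing X changes the target's stationary distribution. In birth–death networks with bounded positive production and strictly monotone, sign-consistent regulation downstream of X, the original invariant fails exactly when X affects the target, and it reports the sign of the effect. These results are theoretical and have not been tested experimentally.

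## Introduction

Two genes can be correlated because one regulates the other or because they share an unobserved input. Perturbations distinguish these possibilities, but may move cells away from the state under study. It is therefore useful to know how much causal information is contained in the variability of unperturbed cells.

Dual reporters were introduced to separate intrinsic from extrinsic noise [1, 2] and were later used to detect feedback [3]. Joly-Smith et al. [4] showed that they can detect directed interactions: if neither a gene nor its reporter affects a third component, their normalized covariances with that component agree. This holds however the rest of the network behaves. It leaves open whether there are further invariants, what the size of a violation means, and which interactions must produce one.

Other approaches use more information about the network or its history. Without feedback, transcript counts are Poisson mixtures [5], which constrains all their moments, but feedback destroys this structure. Causal effects or their signs can be identified from stationary covariances in suitable linear systems with a known graph [6, 7], and from trajectories when an instrument is observed [8]. Fluctuation–response relations connect small perturbations to covariances of trajectory observables [9].

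Here we address all three questions from snapshots, in the nonlinear and partially specified setting of [4]. The main step is to represent the two counts as heads and tails in a sequence of coin tosses whose length is chosen by the network. The covariance invariant then becomes Wald's identity [10].

The tools applied to this representation are classical: Wald's exponential martingale and its Krawtchouk coefficients [10, 11], exponential changes of measure [12], and order-preserving couplings [13]. Rescaling a rate is analogous to an incremental intervention [14], and the reporter serves as a proxy for hidden confounders, as in proximal causal inference [15].

## Results

### An infinite family of invariants in the absence of causal interactions

We consider the reactions

$$
x\xrightarrow{R}x+1,\qquad x\xrightarrow{\beta x}x-1,\qquad
y\xrightarrow{\alpha R}y+1,\qquad y\xrightarrow{\beta y}y-1. \tag{1}
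$$

Here $\alpha,\beta>0$ are constants. The rate $R$ is any non-negative function of $x$, $y$ and the vector $\mathbf z$ of all other abundances. These are the only reactions that change $x$ or $y$, and they change nothing else. The remaining reactions, finite in number, are unspecified. We assume that the full Markov process is non-explosive and stationary, and write $\langle\cdot\rangle$ for population averages.

As in [4], draw an arrow from one component to another if a reaction that changes the second has a rate that depends on the first. A component *affects* those that it reaches by a directed path. We call Y *passive* if no rate other than its own degradation depends on $y$.

The theorem of [4] states that if neither X nor Y affects $Z_k$, then

$$
\eta_{xz_k}=\eta_{yz_k},\qquad\text{where}\quad
\eta_{xz_k}=\frac{\operatorname{Cov}(x,z_k)}{\langle x\rangle\langle z_k\rangle}. \tag{2}
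$$

Define a weight $W_u$ and polynomials $K_n$ by

$$
W_u(x,y)=(1+u)^x\Big(1-\frac u\alpha\Big)^y=\sum_{n\ge0}\frac{u^n}{n!}K_n(x,y), \tag{3}
$$

with $0^0=1$. Thus $K_0=1$,

$$
K_1=x-\frac y\alpha,\qquad K_2=x(x-1)-\frac{2xy}{\alpha}+\frac{y(y-1)}{\alpha^2}.
$$

**Theorem 1.** *(a) Suppose that neither X nor Y affects $Z_k$. For every $n\ge1$ with $\langle(x+y)^n\rangle<\infty$,*

$$
\langle K_n(x,y)\mid z_k\rangle=0. \tag{4}
$$

*Without any moment assumption, $\langle W_u\mid z_k\rangle\le1$ for $-1\le u\le\alpha$. If $R$ is bounded, $\langle W_u\mid z_k\rangle=1$ for every real $u$. The unconditional versions of these statements hold in every network of the form (1).*

*(b) Fix $\alpha$ and $\beta$. Suppose that a polynomial $F(x,y)$ has zero covariance with $z_k$ in every network in which $R$ is bounded, Y is passive, and $Z_k$ is a binary component that X does not affect. Then $F$ is a linear combination of $K_0,K_1,K_2,\dots$*

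All theorems are proved in Materials and Methods.

The case $n=1$ gives $\langle y\rangle=\alpha\langle x\rangle$ and $\langle yz_k\rangle=\alpha\langle xz_k\rangle$, which imply Eq. (2). It also shows that $\alpha$ can be read from the data. The unconditional case $n=2$ follows from known fluctuation balance relations [3].

Theorem 1 holds at every order even when X and Y regulate their own production. In that situation $x$ and $y$ can have different distributions, even for $\alpha=1$, so Eq. (4) does not come from exchanging the reporters.

### Violations give the outcome of a finite perturbation

A *schedule* is a pair of continuous positive functions $a(t),d(t)$ on $t\le0$ that tend to 1 as $t\to-\infty$. Start from the stationary distribution at time $-T$. Multiply the production rate of X by $a(t)$ and its degradation rate by $d(t)$, leaving all other rate functions unchanged.

The *outcome* for a bounded observable $f(x,\mathbf z)$ is its mean at time zero in the limit $T\to\infty$. Any trajectory that explodes under the perturbation contributes zero.

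The *ramp* of amplitude $u>-1$ is the schedule

$$
a(t)=1+ue^{\beta t},\qquad d(t)=1/a(t). \tag{5}
$$

It induces X for $u>0$ and depletes it for $u<0$. We denote its outcome by $\langle f\rangle_u$.

**Theorem 2.** *Let Y be passive and $u>-1$. Assume that $u\le\alpha$ or that $R$ is bounded. For every bounded $f(x,\mathbf z)$, the outcome of the ramp exists and*

$$
\langle f\rangle_u=\big\langle W_u(x,y)\,f(x,\mathbf z)\big\rangle. \tag{6}
$$

*If $R\le R_{\max}$, then also $\langle W_u^2\rangle\le\exp[u^2(1+1/\alpha)R_{\max}/\beta]$.*

The right side of Eq. (6) is an average over unperturbed cells. It needs only $x$, $y$ and the components on which $f$ depends. Hidden confounders and feedback loops are unrestricted.

The state reached at time $t<0$ during a ramp is the outcome of the ramp with amplitude $ue^{\beta t}$. One snapshot distribution therefore determines the whole time course, with time measured in units of $1/\beta$.

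For bounded $R$, taking $f=1$ shows that no probability is lost to explosion. The series in Eq. (3) can then be averaged term by term, so $\langle K_nf\rangle$ is the $n$th derivative of $\langle f\rangle_u$ at $u=0$. Hence, for passive Y and bounded $R$, **$Z_k$ satisfies all the invariants if and only if no ramp changes its distribution.**

If also $0<\langle z_k^2\rangle<\infty$ and $\langle x\rangle>0$, the violation of Eq. (2) equals a sensitivity:

$$
\eta_{xz_k}-\eta_{yz_k}
=\frac{\langle K_1z_k\rangle}{\langle x\rangle\langle z_k\rangle}
=\frac1{\langle x\rangle}\,\frac{d\ln\langle z_k\rangle_u}{du}\bigg|_{u=0}. \tag{7}
$$

### Causal interactions that must break an invariant

#### Effects of saturating overexpression

Large ramps hold X at high levels for a long time. This connects snapshots to steady-state overexpression under three conditions.

1. The production rate satisfies $0<R_{\min}\le R\le R_{\max}$.
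2. For each $\mathbf z$, the rates of reactions that change $\mathbf z$ have finite limits as $x\to\infty$. The process with these limiting rates is non-explosive and converges from every initial state to one distribution $\mu$.
3. There are constants $c,C>0$ and a function $V(\mathbf z)\ge0$ with finite sublevel sets such that $\mathcal LV\le C-cV$ in every state. Here $\mathcal L$ is the generator of the network.

For example, these conditions hold if production rates are Hill functions with positive basal levels and all components undergo first-order degradation. One can then take $V$ to be the sum of the abundances in $\mathbf z$.

**Theorem 3.** *If Y is passive and conditions 1–3 hold, then for every bounded $f(\mathbf z)$,*

$$
\lim_{u\to\infty}\langle W_uf\rangle=\sum_{\mathbf z}\mu(\mathbf z)f(\mathbf z). \tag{8}
$$

*In particular, if the distribution of $Z_k$ under $\mu$ differs from its unperturbed distribution, Eq. (4) fails for some $n$.*

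No monotonicity is required. Negative feedback and incoherent feed-forward loops are allowed.

#### Sign-consistent regulation

Under structural assumptions, the first invariant suffices. Let $D$ consist of X and the components it affects, excluding Y. Call the network *sign-consistent downstream of X* if there are signs $\sigma_i=\pm1$ for $i\in D$, with $\sigma_X=1$, such that the following holds. For distinct $i,j\in D$, the production rate of $j$ either does not depend on $i$, or is strictly monotone in it for all values of the other abundances. In the latter case it increases if $\sigma_i\sigma_j=1$ and decreases otherwise.

This is a strict form of the usual sign condition for monotone systems; see [16] for a recent use in stochastic networks. Direct autoregulation and regulation by components outside $D$ can have any shape.

**Theorem 4.** *Let Y be passive. Suppose that every component is produced one molecule at a time at a bounded positive rate and is degraded with a constant positive first-order rate, with no other reactions. Suppose that the network is sign-consistent downstream of X. Then $\eta_{xz_k}\ne\eta_{yz_k}$ if and only if X affects $Z_k$. In that case $\eta_{xz_k}-\eta_{yz_k}$ has sign $\sigma_k$.*

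### Every order detects interactions that lower orders miss

Let $R=\beta$, so that $x$ is Poisson with mean 1. Let Z be a binary switch that turns on at rate $\gamma g(x)$ and off at rate $\gamma[1-g(x)]$, where $0\le g\le1$. Write

$$
\hat g(\lambda)=e^{-\lambda}\sum_x g(x)\frac{\lambda^x}{x!}.
$$

During a ramp, $x(t)$ is Poisson with mean $1+ue^{\beta t}$. Therefore $\langle z\rangle_u=\int_{-\infty}^0\gamma e^{\gamma t}\hat g(1+ue^{\beta t})\,dt$, and Theorem 2 gives

$$
\langle K_nz\rangle=\frac{\gamma}{\gamma+n\beta}\,\hat g^{(n)}(1). \tag{9}
$$

Take $g(x)=\mathbf 1\{x=1\}$. Then $\hat g'(1)=0$, so Eq. (2) holds exactly. Yet overexpressing X lowers the mean of Z from $1/e$ to zero. The second invariant detects this interaction because $\hat g''(1)=-1/e$.

For any $n$ and small $\varepsilon>0$, we can also choose $g$ so that $\hat g(\lambda)=\frac12+\varepsilon e^{-\lambda}(\lambda-1)^n$. This switch satisfies Eq. (4) at orders $1,\dots,n-1$ and violates it at order $n$. No finite list of the invariants can replace the full family.

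### Ramps are the only schedules that snapshots always determine

Snapshots do not in general predict the response to other schedules, such as a pulse of transcription.

**Theorem 5.** *Fix $\alpha$, $\beta$ and a schedule that is not of the form (5). There are two networks with constant $R$, passive Y and binary Z that have the same stationary distribution of $(x,y,z)$ but different outcomes for $z$ under this schedule. In one of them X affects Z, and in the other Z is isolated.*

Theorem 2 thus covers every schedule for which a universal prediction is possible. Theorem 5 also shows that no snapshot test can detect every causal path, so a converse must involve restrictions such as those in Theorems 3 and 4.

### Extensions to single-cell measurements

#### The invariants hold in growing and dividing cells

Theorem 1(a) remains valid if $\beta$ depends on components unaffected by X and Y. It also allows cell divisions whose times and volume fractions are unaffected by X and Y. At a division, each X or Y molecule must be retained independently with the same probability. In both cases we require that every molecule now present was born a finite time ago.

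#### Additional reporters give higher-order invariants for proteins

A transcription event can produce many proteins, so the weight in Eq. (3) does not apply directly to fluorescence. Additional reporters restore higher-order invariants.

Consider genes $X,Y_1,\dots,Y_n$ with the same arbitrary transcription rate in a stationary, non-explosive network. Each transcription event starts a random life history of translation, maturation and degradation. These histories are independent of one another and of the network's other random inputs, and have the same distribution for every gene. Each gene's signal is the sum of non-negative contributions from its past events, of which finitely many are nonzero.

Define the Abel–Gontcharoff polynomials [17] by $G_0=1$ and

$$
G_n(x;y_1,\dots,y_n)=\int_{y_1}^xG_{n-1}(s;y_2,\dots,y_n)\,ds. \tag{10}
$$

For example, $G_1=x-y_1$ and $2G_2=(x-y_1)(x+y_1-2y_2)$.

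**Theorem 6.** *In this setting, if the signals have finite $n$th moments and no product of these genes affects $Z_k$, then $\langle G_n\mid z_k\rangle=0$.*

Feedback onto transcription is again unrestricted.

#### The identities survive undercounting

Return to Eq. (1), and detect each X or Y molecule independently with positive probability $\epsilon_x$ or $\epsilon_y$. Form the weight in Eq. (3) from the detected counts, using $\alpha'=\alpha\epsilon_y/\epsilon_x$, the ratio of their means. Given the true state, its expectation is

$$
(1+\epsilon_xu)^x(1-\epsilon_yu/\alpha')^y=W_{\epsilon_xu}(x,y).
$$

Thus Eq. (4) holds for the detected counts. For bounded $R$, Eq. (6) holds with the ramp amplitude multiplied by $\epsilon_x$.

#### A test that is valid at every sample size

Suppose that $M$ independent cells are measured. For cell $i$, choose a prediction $\theta_i\in[0,1]$ of the fraction of its reporter molecules that are X. The prediction may use the $Z_k$ values of all cells and the counts of earlier cells. Following the universal inference construction [18], set

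$$
\mathcal E=\frac{\prod_{i=1}^M\theta_i^{x_i}(1-\theta_i)^{y_i}}
{\max_{0\le\theta\le1}\theta^{\sum_i x_i}(1-\theta)^{\sum_i y_i}}. \tag{11}
$$

If neither X nor Y affects $Z_k$, then $P(\mathcal E\ge1/\delta)\le\delta$. This requires no moment assumption and no knowledge of $\alpha$.

Indeed, evaluating the denominator at $\theta=1/(1+\alpha)$ gives $\mathcal E\le\prod_iW_{u_i}(x_i,y_i)$, where $u_i=(1+\alpha)\theta_i-1\in[-1,\alpha]$. Conditioning successively and applying Theorem 1(a) shows that this product has mean at most one. Markov's inequality gives the claim.

## Discussion

The covariance invariant of [4] is the first-order part of an exact relation between snapshots and perturbations. For a passive reporter and bounded production, the full family fails precisely when the target responds to a ramp in X. The failure gives the size and time course of that response. Theorem 1(b) shows that there are no further polynomial invariants of this type, and Theorem 5 shows that no further schedules can be predicted universally.

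### Proposed experimental tests

Transcript counting in a synthetic circuit would allow a direct test of the second invariant. Its advantage over Eq. (2) should be clearest for a target whose response to X peaks near the mean expression level. An autoregulated X paired with an unaffected target would provide a negative control that includes feedback. A more demanding experiment would impose Eq. (5) and compare the measured response with Eq. (6).

### Limitations of this study

Theorems 1–5 require single-molecule births, proportional production rates and equal degradation rates. The higher invariants need not hold if the two promoters switch independently. Theorems 2–5 are proved for Eq. (1) with constant $\beta$, and have not been extended here to proteins or dividing cells.

Identification also does not guarantee precise estimation. With $\alpha$ known and $|f|\le1$, averaging Eq. (6) over $M$ independent cells gives mean squared error at most $\langle W_u^2\rangle/M$. The bound on $\langle W_u^2\rangle$ in Theorem 2 is independent of network size, but grows exponentially in $u^2$ and is attained for constant $R$. Eq. (8) therefore describes the information in the exact distribution and is not a practical estimator of overexpression. Likewise, Theorems 3 and 4 guarantee a nonzero violation but not a large one.

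## Materials and Methods

If $R\le R_{\max}$, comparison with constant production shows that $x+y$ is stochastically dominated by a Poisson variable of mean $(1+\alpha)R_{\max}/\beta$. All its exponential moments are then finite. Since

$$
\sum_n\frac{|u|^n}{n!}|K_n|\le(1+|u|)^x(1+|u|/\alpha)^y,
$$

Eq. (3) can be averaged term by term against any square-integrable observable. Eq. (6) extends to such observables by truncation, which justifies Eq. (7).

### Proof of Theorem 1(a)

**Construction.** Draw the state at time $-T$ from the stationary distribution. Give each reaction outside Eq. (1) its own unit-rate Poisson clock, run at that reaction's rate. One more clock, run at rate $(1+\alpha)R$, triggers births.

The $i$th newborn receives an exponential lifetime $\ell_i$ of rate $\beta$ and a label $\xi_i$. The label is X with probability $p=1/(1+\alpha)$ and Y otherwise. The initial X and Y molecules also receive exponential lifetimes. All these inputs are independent, and the resulting process has the required rates.

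Let $\mathcal F_0$ be generated by all inputs except the labels. Let $\mathcal F_i$ also include $\xi_1,\dots,\xi_i$. We use two facts.

First, $z_k(0)$ is $\mathcal F_0$-measurable. Consider the components of $\mathbf z$ that neither X nor Y affects. Every reaction that changes one of them has a rate depending only on this set. Their trajectories are therefore determined by their initial values and the clocks of these reactions.

Second, the time $t_i$ of the $i$th birth is $\mathcal F_{i-1}$-measurable, because no later label is used before that birth. Hence so is

$$
c_i=\mathbf 1\{t_i\le0<t_i+\ell_i\}.
$$

We set $c_i=0$ if this birth does not occur by time zero.

Let $e_X=(1,0)$, $e_Y=(0,1)$ and $S_i=\sum_{j\le i}c_je_{\xi_j}$. By non-explosion, $S_i$ is eventually constant. It is bounded coordinatewise by $(x(0),y(0))$. Its limit equals this pair outside the event $B_T$ that an initial molecule survives to time zero. Moreover,

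$$
P(B_T)=\big\langle1-(1-e^{-\beta T})^{x+y}\big\rangle\longrightarrow0 .
$$

**Martingales.** Since $p(1+u)+(1-p)(1-u/\alpha)=1$, the function $F=W_u$ satisfies

$$
pF(x+1,y)+(1-p)F(x,y+1)=F(x,y). \tag{12}
$$

Comparing powers of $u$ shows that each $K_n$ does too. The label $\xi_i$ is independent of $\mathcal F_{i-1}$, so $F(S_i)$ is a martingale. For bounded $g\ge0$, the first fact now gives

$$
E\big[F(S_i)\,g(z_k(0))\big]=F(0,0)\langle g\rangle. \tag{13}
$$

For $F=K_n$, we have $|F(S_i)|\le C_n(1+x(0)+y(0))^n$. Let $i\to\infty$ by dominated convergence. Replacing the limit of $S_i$ by $(x(0),y(0))$ changes the expectation by at most

$$
2C_n\|g\|_\infty E\big[(1+x(0)+y(0))^n;\,B_T\big].
$$

This tends to zero because the distribution at time zero does not depend on $T$. Since $K_n(0,0)=0$, Eq. (4) follows. For bounded $R$, the same argument applies to $W_u$ with the exponential bound above.

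For $-1\le u\le\alpha$ and arbitrary $R$, the weight is non-negative. Fatou's lemma applied to Eq. (13) gives, for every $N>0$,

$$
\langle\min(W_u,N)\,g\rangle\le\langle g\rangle+N\|g\|_\infty P(B_T).
$$

Let $T\to\infty$ and then $N\to\infty$. Taking $g=1$ throughout gives the unconditional statements. ∎

**Fluctuating degradation and division.** Give each newborn a unit exponential threshold for its integrated degradation rate, and an independent uniform variable for each later division. Include these in $\mathcal F_0$, together with the randomness used to partition other components. The degradation history, division times and volume fractions are $\mathcal F_0$-measurable. Thus the survival indicator $c_i$ is still $\mathcal F_{i-1}$-measurable, and the proof applies unchanged.

### Proof of Theorem 1(b)

Fix $\lambda>0$ and an integer $m\ge0$. Let $\pi_\varepsilon$ be the stationary distribution of $(x,y)$ when $R=\beta(\lambda+\varepsilon\mathbf 1\{x=m\})$. Its generator is

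$$
\mathcal L_\varepsilon=\mathcal L_0+\beta\varepsilon\,\mathbf 1\{x=m\}\,(\Delta_x+\alpha\Delta_y),
$$

where $\Delta_x,\Delta_y$ are forward differences.

Let $z_k$ be constant in time, equal to 0 or 1 with equal probability, and let it select the parameter $0$ or $\varepsilon$. The hypothesis gives $\pi_\varepsilon(F)=\pi_0(F)$.

For a polynomial $P$, let $\hat P(r,s)$ be its mean under independent Poisson variables of means $r$ and $s$. This transform sends products of falling factorials to monomials, so it is a bijection on polynomials. It acts as follows:

$$
K_n\mapsto(r-s/\alpha)^n,\qquad
\Delta_x+\alpha\Delta_y\mapsto\mathcal D=\partial_r+\alpha\partial_s,
$$

$$
\mathcal L_0\mapsto-\beta\big[(r-\lambda)\partial_r+(s-\alpha\lambda)\partial_s\big].
$$

Write $\hat F=\sum_jF_j$, with $F_j$ homogeneous of degree $j$ in $(r-\lambda,s-\alpha\lambda)$. The polynomial $\psi$ with $\hat\psi=\sum_{j\ge1}F_j/(\beta j)$ solves $-\mathcal L_0\psi=F-\pi_0(F)$. Since $\pi_\varepsilon(\mathcal L_\varepsilon\psi)=0$,

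$$
0=\pi_\varepsilon(F)-\pi_0(F)
=\beta\varepsilon\,\pi_\varepsilon\big(\mathbf 1\{x=m\}(\Delta_x+\alpha\Delta_y)\psi\big).
$$

The counts can be coupled between those of the constant-rate systems with parameters $\lambda$ and $\lambda+\varepsilon$. Averages of polynomially bounded functions therefore converge as $\varepsilon\to0$. Dividing by $\varepsilon$ and taking this limit shows that $(\Delta_x+\alpha\Delta_y)\psi(m,y)$ has mean zero when $y$ is Poisson with mean $\alpha\lambda$.

This holds for every $m$, so $\mathcal D\hat\psi(r,\alpha\lambda)=0$ for all $r$. On the line $s=\alpha\lambda$, the term $\mathcal DF_j$ is a multiple of $(r-\lambda)^{j-1}$. Each term must therefore vanish separately, giving $\mathcal D\hat F(r,\alpha\lambda)=0$.

Since $\lambda>0$ was arbitrary, $\mathcal D\hat F=0$. Thus $\hat F$ is a polynomial in $r-s/\alpha$, and $F$ is a linear combination of the $K_n$. ∎

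### Proof of Theorem 2

Since Y is passive, $(x,\mathbf z)$ is itself a Markov process. Put

$$
v=ue^{-\beta T},\qquad \Lambda=\int_{-T}^0R(t)e^{\beta t}\,dt.
$$

Condition on $y(-T)$ and on the trajectory of $(x,\mathbf z)$ over $[-T,0]$. Then $y(0)$ is the sum of a binomial number of initial survivors and an independent Poisson variable of mean $\alpha\Lambda$. The conditional mean of $(1-u/\alpha)^{y(0)}$ is therefore

$$
(1-v/\alpha)^{y(-T)}e^{-u\Lambda}. \tag{14}
$$

The density of a trajectory with finitely many jumps is the product of its jump rates times the exponential of minus its integrated total rate. The likelihood ratio $L$ of the ramp to the unperturbed process thus satisfies

$$
\ln L=\sum_{\text{births of X}}\ln a(t)-\sum_{\text{deaths of X}}\ln a(t)
-\int_{-T}^0\Big[(a-1)R+\beta x\Big(\frac1a-1\Big)\Big]dt.
$$

For the ramp, $(\ln a)'=\beta(1-1/a)$. The two sums and the term involving $\beta x$ therefore add up to the total change in $x(t)\ln a(t)$. Hence

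$$
L=\frac{(1+u)^{x(0)}}{(1+v)^{x(-T)}}\,e^{-u\Lambda}. \tag{15}
$$

Let $Q_Tf(x,\mathbf z)$ be the mean of $f$ at time zero under the ramp, started from $(x,\mathbf z)$ at time $-T$. Under either hypothesis of the theorem, $W_u$ is integrable by Theorem 1(a). Combining Eqs. (14) and (15) gives

$$
\langle W_uf\rangle=E\big[W_v(x(-T),y(-T))\,L\,f(x(0),\mathbf z(0))\big]=\langle W_v\,Q_Tf\rangle.
$$

For large $T$, we have $W_v\ge0$ and $\langle W_v\rangle\le1$. Also $W_v\to1$ pointwise. Consequently,

$$
\big|\langle W_uf\rangle-\langle Q_Tf\rangle\big|
\le\|f\|_\infty\langle|W_v-1|\rangle
\le2\|f\|_\infty\langle(1-W_v)^+\rangle\longrightarrow0.
$$

This proves Eq. (6).

For the second moment, put $A=(1+u)^2-1$, $B=(1-u/\alpha)^2-1$ and

$$
h_t=(1+Ae^{\beta t})^x(1+Be^{\beta t})^y\ge0,\qquad t\le0.
$$

Then $h_0=W_u^2$. Direct calculation gives $(\partial_t+\mathcal L)h_t=b\,e^{\beta t}Rh_t$, where $b=A+\alpha B=u^2(1+1/\alpha)$.

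Thus $h_t\exp(-bR_{\max}e^{\beta t}/\beta)$ is a non-negative local supermartingale, and $\langle W_u^2\rangle\le e^{bR_{\max}/\beta}\langle h_{-T}\rangle$. Finally, $\langle h_{-T}\rangle\to1$ by dominated convergence. ∎

### Proof of Theorem 3

A ramp changes only the rates of X, so condition 3 continues to hold during it. Together with bounded production of X, this excludes explosion. Dynkin's formula with localization gives

$$
E[V(\mathbf z(t))\mid\text{state at }-T]\le e^{-c(t+T)}V(\mathbf z(-T))+C/c.
$$

For every fixed $t\le0$ and $u>0$, it follows that $\limsup_{T\to\infty}P(V(\mathbf z(t))>N)\le C/(cN)$.

Fix $\delta>0$ and make the following choices in order. None depends on $u$.

- Choose $N$ with $C/(cN)<\delta$, and let $\mathcal K=\{V\le N\}$.
- Choose $s>0$ so that the limiting process, started anywhere in $\mathcal K$, is within total variation distance $\delta$ of $\mu$ after time $s$.
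- Choose a finite set $\mathcal K'$ that this process leaves during that time with probability less than $\delta$, for every start in $\mathcal K$.
- Choose $m$ so that the absolute differences between actual and limiting rates sum to less than $\delta/s$ whenever $x\ge m$ and $\mathbf z\in\mathcal K'$.

Take $T>s+1$. On $[-s-1,0]$, the ramp satisfies $a(t)\ge a_*=1+ue^{-\beta(s+1)}$. Births of X occur at rate at least $R_{\min}a_*$, and each molecule is degraded at rate at most $\beta/a_*$. Following the first $m$ molecules born in this interval gives

$$
P\Big(\min_{-s\le t\le0}x(t)<m\Big)
\le P\big(\operatorname{Poisson}(R_{\min}a_*)<m\big)+\frac{m\beta(s+1)}{a_*}.
$$

This is less than $\delta$ for all large $u$.

At time $-s$, start a copy $\tilde{\mathbf z}$ of the limiting process from $\mathbf z(-s)$. While the copies agree, fire each reaction jointly at the smaller of its two rates, and in one copy alone at the excess rate. While their common state lies in $\mathcal K'$ and $x\ge m$, they separate at rate less than $\delta/s$.

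For large $T$, we therefore have $P(\mathbf z(0)\ne\tilde{\mathbf z}(0))\le4\delta$. The distribution of $\tilde{\mathbf z}(0)$ is within $2\delta$ of $\mu$. Letting $T\to\infty$ gives $|\langle f\rangle_u-\mu(f)|\le12\delta\|f\|_\infty$ for all large $u$. Theorem 2 now yields Eq. (8).

If Eq. (4) held for every $n$, then $\langle W_uf(z_k)\rangle=\langle f(z_k)\rangle$ for all $u$ and all bounded $f$. By Eq. (8), the two distributions of $Z_k$ would coincide. ∎

### Proof of Theorem 4

If X does not affect $Z_k$, apply Theorem 1. Suppose that it does.

**A response formula.** All stationary moments are finite and all rates grow at most linearly. Hence $\langle\mathcal Lh\rangle=0$ for polynomially bounded $h$.

For bounded $f$, let $g_t(x,\mathbf z)$ be the unperturbed mean of $f$ after time $t$, started from $(x,\mathbf z)$. We have $\partial_tg_t=\mathcal Lg_t$ and $\mathcal LK_1=-\beta K_1$. The product rule for jumps gives

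$$
\mathcal L(K_1g_t)=K_1\mathcal Lg_t-\beta K_1g_t+\Gamma_t,
$$

where

$$
\Gamma_t=R\,[g_t(x+1,\mathbf z)-g_t(x,\mathbf z)]+\beta x\,[g_t(x,\mathbf z)-g_t(x-1,\mathbf z)].
$$

Averaging yields $\frac d{dt}\langle K_1g_t\rangle=\beta\langle K_1g_t\rangle-\langle\Gamma_t\rangle$. Since $\langle K_1g_t\rangle$ is bounded,

$$
\langle K_1f\rangle=\int_0^\infty e^{-\beta t}\langle\Gamma_t\rangle\,dt. \tag{16}
$$

**The sign.** Start two copies from $(x+1,\mathbf z)$ and $(x,\mathbf z)$. Couple each reaction at the smaller of its two rates, as above. Components outside $D$ remain equal.

For every $i\in D$, the abundance in the first copy minus that in the second, multiplied by $\sigma_i$, remains non-negative. A jump of size one could break this order only when the two abundances of $i$ are equal. Their degradation rates then agree. Sign consistency orders their production rates so that any unmatched birth preserves the order.

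Therefore $\Gamma_t\ge0$ for each observable $f_m=\sigma_k\mathbf 1\{z_k>m\}$, $m\ge0$.

**Strictness.** The state $(x,\mathbf z)=(0,\mathbf 0)$ has positive stationary probability, since degradation can lead to it from every state. Start the copies from $(1,\mathbf 0)$ and $(0,\mathbf 0)$, and choose a shortest path $X=i_0\to i_1\to\dots\to i_l=Z_k$.

When the copies differ in $i_r$ and both have none of $i_{r+1}$, their production rates for $i_{r+1}$ differ strictly. For every $t>0$, there is thus positive probability that the only events before $t$ are unmatched births of $i_1,\dots,i_l$, in that order. On this event, $f_0$ is larger by one in the first copy.

Hence $g_t(1,\mathbf 0)>g_t(0,\mathbf 0)$ for $f=f_0$. Since $R>0$, Eq. (16) gives $\langle K_1f_0\rangle>0$. Summing over $m$ gives $\sigma_k\langle K_1z_k\rangle>0$, and Eq. (7) completes the proof. ∎

### Proof of Theorem 5

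Take $R=\beta$. Fix $\kappa,\gamma>0$ and distinct $i,j\in\{0,1\}$. Add a hidden binary component H that is reset to $\mathbf 1\{x=j\}$ at rate $\kappa$. Using the stationary distribution, define

$$
\varphi(x,h)=\mathbf 1\{x=i\}\,\big[h-P(h=1\mid x=i)\big].
$$

Then $|\varphi|\le1$ and $\langle\varphi\mid x\rangle=0$.

Let Z turn on at rate $\gamma(1+\varphi)/2$ and off at rate $\gamma(1-\varphi)/2$. Given the history of $(x,y,h)$, the probability that $z(0)=1$ is

$$
\frac12+\frac12\int_0^\infty\gamma e^{-\gamma s}\varphi(x(-s),h(-s))\,ds. \tag{17}
$$

The process $x$ is autonomous and Markov, and $y$ is independent of $(x,h)$. The integrand in Eq. (17) therefore has conditional mean zero given $(x(0),y(0))$.

Thus $z$ is a fair binary variable independent of $(x,y)$. The network with $\varphi$ replaced by zero has the same snapshot distribution. In that network Z is isolated and has outcome $1/2$ under every schedule.

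Suppose that a schedule $(a,d)$ also gives outcome $1/2$ in the first network, for every choice of $\kappa,\gamma,i,j$. We show that it is a ramp.

Write $P^*$ for the perturbed process in the limit $T\to\infty$. Here $x(t)$ is Poisson with mean

$$
\lambda(t)=\int_{-\infty}^t\beta a(s)\exp\Big(-\beta\int_s^td(r)\,dr\Big)ds,
\qquad\text{so that}\qquad \lambda'=\beta(a-d\lambda).
$$

The limit exists because $a$ is bounded and $d$ is bounded away from zero. Two-time distributions of $x$ converge as well. The formulas for H and Z pass to the limit by bounded convergence.

By Eq. (17) and uniqueness of Laplace transforms in $\gamma$, the bounded continuous function $E^*\varphi(x(t),h(t))$ vanishes for all $t\le0$. Conditioning on the last reset of H rewrites this as

$$
\int_0^\infty\kappa e^{-\kappa s}\Big[P^*\big(x(t-s)=j\mid x(t)=i\big)-P\big(x(t-s)=j\mid x(t)=i\big)\Big]ds=0.
$$

Uniqueness of Laplace transforms in $\kappa$ shows that the bracket vanishes for every $s>0$.

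Divide it by $s$ and let $s\to0$. For $(j,i)=(0,1)$, this gives $\beta a(t)/\lambda(t)=\beta$. For $(j,i)=(1,0)$, it gives $\beta d(t)\lambda(t)=\beta$.

Hence $\lambda=a$ and $d=1/a$. The equation for $\lambda$ becomes $a'=\beta(a-1)$, whose positive solutions on $t\le0$ are $a=1+ue^{\beta t}$ with $u>-1$. ∎

### Proof of Theorem 6

We first show that for every $r\ge1$,

$$
\Big(\partial_x^r+\sum_{j=1}^n\partial_{y_j}^r\Big)G_n=0. \tag{18}
$$

This is clear for $n=0$. By Eq. (10), the derivatives in $x$ and $y_1$ together give $\big[\partial_s^{r-1}G_{n-1}\big]_{s=y_1}^{s=x}$. By induction, the remaining derivatives give $-\int_{y_1}^x\partial_s^rG_{n-1}\,ds$. These two terms cancel.

Let $e_0,\dots,e_n$ be the coordinate vectors. Taylor's formula and Eq. (18) imply, for every vector $S$ and real number $c$,

$$
\frac1{n+1}\sum_{j=0}^nG_n(S+ce_j)=G_n(S).
$$

Repeat the construction used for Theorem 1(a). Trigger transcription at rate $(n+1)R$ and choose each label uniformly among the genes. Include the past before $-T$ and all life histories in $\mathcal F_0$.

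The contribution $c_i$ of the $i$th event at time zero depends only on its time and life history, so it is $\mathcal F_{i-1}$-measurable. For $S_i=\sum_{j\le i}c_je_{\xi_j}$, we have

$$
|G_n(S_i)|\le C_n\Big(1+x(0)+\sum_jy_j(0)\Big)^n.
$$

Thus $G_n(S_i)$ is a martingale that starts at zero and is dominated by an integrable variable. As before, $z_k(0)$ is $\mathcal F_0$-measurable.

Only finitely many past events contribute at time zero, so the probability that one of them precedes $-T$ tends to zero. Letting $i\to\infty$ and then $T\to\infty$ in Eq. (13), with $F=G_n$, gives $\langle G_n\mid z_k\rangle=0$. ∎
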